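# ON THE HÖLDER EXPONENT IN THE IMPLICIT COMPLEMENTARITY PROBLEM FOR TWO ELLIPTIC OPERATORS

Claude

*Autonomous unpublished manuscript*

The optimal control of two diffusions leads to the implicit complementarity problem $\min(L_Au,L_Bu)=0$. For every pair of purely second order elliptic operators with constant coefficients in $\mathbb R^n$, $n\ge3$, we determine the best interior Hölder exponent of $D^2u$ up to a factor depending only on $n$. We determine it exactly when $A^{-1}B$ has two eigenvalues, of equal multiplicity and sufficiently large ratio.

## 1.

Let $K$ be a closed convex cone in a Hilbert space $H$, with dual cone $K^*$, and let $f,g$ map a set $X$ into $H$. The implicit complementarity problem reads

$$\text{(I.C.P.)}\qquad \text{find } u\in X \text{ with } g(u)\in K,\quad f(u)\in K^*,\quad \langle g(u),f(u)\rangle=0 .$$

Isac [9], motivated by stochastic optimal control, solved it by a contraction argument. His main hypothesis is that $f$ is Lipschitz and strongly monotone with respect to $g$.

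This hypothesis holds when a controller chooses between two diffusions. Let $A,B$ be positive definite symmetric $n\times n$ matrices, put $L_Au=\operatorname{tr}(AD^2u)$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A^{-1}B$. Plancherel's theorem gives, in $H=L^2(\mathbb R^n)$,

$$\langle L_Bw,L_Aw\rangle\ge\lambda_1\|L_Aw\|^2,\qquad \|L_Bw\|\le\lambda_n\|L_Aw\| .\tag{1}$$

Take for $K$ the nonnegative functions, $g(u)=L_Au-\varphi$ and $f(u)=L_Bu-\psi$. In an open set $D$ where the data $\varphi,\psi$ vanish, (I.C.P.) becomes the Bellman equation

$$\text{(B)}\qquad u\in H^2_{loc}(D),\qquad L_Au\ge0,\quad L_Bu\ge0,\quad L_Au\cdot L_Bu=0 .$$

We ask how smooth the solutions are. Let $\alpha(A,B)$ be the supremum of the $\beta\in(0,1)$ such that every solution of (B), in every open set, belongs to $C^{2,\beta}_{loc}$.

Brézis and Evans [3] treated (B) as a variational inequality and proved that $\alpha(A,B)>0$. Andersson and Mikayelyan [2] studied the free boundary. Caffarelli, De Silva and Savin [4] proved that solutions are $C^{2,1}$ in the plane. Soave and Terracini [13] obtained a Hölder exponent for the associated transmission problem in all dimensions. It is defined by an optimal partition problem in which one term carries the factor $(\lambda_n/\lambda_1)^{-n/2}$.

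In the opposite direction, Caffarelli and Stefanelli [5] gave a parabolic counterexample to $C^{2,1}$ regularity. Recently Fernández-Real [7] showed that, for suitable pairs in $\mathbb R^4$, there are homogeneous solutions whose Hessian has any prescribed Hölder exponent in $(0,1)$. These results do not give the size of $\alpha(A,B)$ for a given pair.

Our principal result (Theorem 2) gives this size. Put

$$I(A,B)=\int_0^1\left(\frac{\det(A+B)}{\det(sA+B)}\right)^{1/2}ds,\qquad J(A,B)=\min_{t>0}\ \max\{I(A,tB),\,I(tB,A)\}.$$

Then, for $n\ge3$ and all $A,B$,

$$\frac{c_n}{J(A,B)}\le\alpha(A,B)\le\frac{C_n}{J(A,B)} .$$

Consequently, in a fixed dimension, the exponent tends to zero precisely when $\lambda_{n-1}/\lambda_2$ tends to infinity, whatever the extreme eigenvalues may be. For $n=4,5$ it is comparable to $1/(1+\log(\lambda_{n-1}/\lambda_2))$.

The upper bound rests on a construction which needs no rotational symmetry. For every non-proportional pair, the transmission problem has a homogeneous solution whose free boundary is a quadric cone (Theorem 1). Suppose that $n\geq4$ and that $A^{-1}B$ has two eigenvalues, of equal multiplicity and sufficiently large ratio. We then prove that no solution is less regular than this one (Theorem 3). For such pairs in $\mathbb R^6$, with ratio $\kappa$, the best exponent is $\pi/\arctan(\kappa^{1/4})-2$.

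We use several classical tools: separation in sphero-conal coordinates [11], Ivory's correspondence between confocal quadrics [10], Klein's oscillation theorem [14], Landis's growth lemma [12], and the differential inequality of Alt, Caffarelli and Friedman [1].

## 2.

Throughout, $n\ge3$ and $|x|_A=|A^{-1/2}x|$. The sign $\asymp$ denotes comparability with constants depending only on $n$. Multiplying $B$ by a positive number changes neither (B) nor $J$. By a linear change of variables we may always take $A=\mathrm{Id}$ and $B=\operatorname{diag}(\lambda_i)$.

The first lemma is the known reduction to a transmission problem [2], [3], [4].

**LEMMA 1.** *Let $u$ solve* (B) *and put $v=L_Bu-L_Au$. Then $v^+=L_Bu$, $v^-=L_Au$ and*

$$\text{(T)}\qquad v\in H^1_{loc}(D),\qquad L_Av^+=L_Bv^- .$$

**Proof.** Since $L_A$ and $L_B$ commute, only $v\in H^1_{loc}$ needs proof. The function $w=u(\cdot+h)-u$ satisfies $L_Aw\cdot L_Bw\le0$. For a cut-off function $\eta$, the differences $L_A(\eta w)-\eta L_Aw$ and $L_B(\eta w)-\eta L_Bw$ are $O(|h|)$ in $L^2$. Applying (1) to $\eta w$ gives $\|D^2(\eta w)\|=O(|h|)$. Hence $u\in H^3_{loc}$. □

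A solution of (T) satisfies $\operatorname{div}(\mathcal A\nabla v)=0$, where $\mathcal A=A$ on $\{v>0\}$ and $\mathcal A=B$ elsewhere. Thus the De Giorgi–Nash estimate and the strong maximum principle apply [8, Chapter 8]. In particular $v^+$ is continuous, and it is $L_A$-harmonic where it is positive. Therefore $\mu=L_Av^+=L_Bv^-$ is a nonnegative measure.

For a zero $x_0$ of $v$, let $M_+(r)$ and $M_-(r)$ be the means of $v^+(x_0+A^{1/2}z)$ and $v^-(x_0+B^{1/2}z)$ over $|z|=r$.

**LEMMA 2.** *Let $u,v$ be as in Lemma 1 and $0<\beta<1$. Suppose that $M_+(r)M_-(r)=O(r^{2\beta})$ as $r\to0$, uniformly for zeros $x_0$ in compact subsets of $D$. Then $u\in C^{2,\beta}_{loc}(D)$.*

**Proof.** Since $v(x_0)=0$, the Riesz representation gives

$$M_+(r)=c_A\int_0^r\mu\{|x-x_0|_A\le\rho\}\,\rho^{1-n}d\rho ,$$

and likewise for $M_-$, with $B$ and the same measure $\mu$. Hence $M_\pm(r)\le CM_\mp(Cr)$, where $C$ depends on $A,B$. The means are nondecreasing, and by Poisson's formula they control the maxima on smaller ellipsoids. So

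$$\max_{|x-x_0|\le r}|v|\le C\min\{M_+(Cr),M_-(Cr)\}=O(r^\beta).$$

Together with the interior gradient estimate in $\{v\ne0\}$, this gives $v\in C^\beta_{loc}$. Schauder's theorem applied to $L_Au=v^-$ finishes the proof. □

We next recall the sphero-conal coordinates [11]. Let $d\ge2$, $e_1<\dots<e_d$ and $P(s)=\prod(s-e_i)$. For $z\in\mathbb R^d\setminus\{0\}$ put $r=|z|$ and define $s_k\in[e_k,e_{k+1}]$, $1\le k\le d-1$, by

$$\Phi(z,s):=\sum_{i=1}^d\frac{z_i^2}{e_i-s}=-\frac{r^2}{P(s)}\prod_{k=1}^{d-1}(s-s_k).\tag{2}$$

The $s_k$ are continuous, and they are smooth wherever they are distinct. Two of them can coincide only on one of the sets

$$\Big\{z_i=0,\ \sum_{j\ne i}z_j^2/(e_j-e_i)=0\Big\},$$

which have codimension two. In each open orthant $(r,s_1,\dots,s_{d-1})$ are orthogonal coordinates, and the spherical Laplacian is

$$\Delta_S=-\sum_k\frac{4P(s_k)\partial_k^2+2P'(s_k)\partial_k}{\prod_{l\ne k}(s_k-s_l)} .\tag{3}$$

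For a polynomial $q$ of degree at most $d-2$, let $\ell(q)$ be the coefficient of $s^{d-2}$. Lagrange's formula says that

$$\ell(q)=\sum_k\frac{q(s_k)}{\prod_{l\ne k}(s_k-s_l)} .\tag{4}$$

On $(e_k,e_{k+1})$ the sign of $P$ is $\varepsilon_k=(-1)^{d-k}$. We use there the variable $\theta$ given by $d\theta=ds/(2\sqrt{|P|})$, which has a bounded range. Lamé's equation $4PE''+2P'E'=qE$ becomes

$$E_{\theta\theta}=\varepsilon_k\,qE .\tag{5}$$

The first part of the next lemma is a case of Klein's theorem. We include a proof.

**LEMMA 3.** *Fix $p$ and $b\in(e_p,e_{p+1})$. Let $\mathcal I_k=[e_k,e_{k+1}]$ for $k\ne p$, and let $\mathcal I_p$ be either $[e_p,b]$ or $[b,e_{p+1}]$. There are a polynomial $q$ of degree at most $d-2$, with $\ell(q)>0$, and solutions $E_k$ of* (5) *on $\mathcal I_k$, such that:*

*1) $dE_k/d\theta=0$ at the endpoints $e_i$, $E_p(b)=0$, and the $E_k$ are positive except at $b$;*

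*2) if $\gamma>0$ and $\gamma(\gamma+d-2)=\ell(q)$, then $r^\gamma\prod_kE_k(s_k)$ is harmonic in the cone $\{s_p<b\}$, respectively $\{s_p>b\}$.*

**Proof.** Consider tuples $E=(E_k)$ of $H^1$ functions of $\theta$ with $\int E_k^2d\theta=1$ and $E_p(b)=0$. If $\int qE_k^2d\theta=0$ for all $k$, then $q$ has a zero inside each $\mathcal I_k$, and so $q=0$. Hence there is a unique $q_E$ of degree at most $d-2$ with

$$\int\big((E_k)_\theta^2+\varepsilon_kq_EE_k^2\big)\,d\theta=0\qquad\text{for all }k .$$

Let $V=\prod_{j<l}(s_l-s_j)$, and let $V_k$ be the same product with the index $k$ omitted. Multiply (4) by $V$ and integrate against $\prod E_k^2d\theta_k$. For every $q$ we get

$$\ell(q)=-\sum_kc_k(E)\,\varepsilon_k\int qE_k^2d\theta,\qquad c_k(E)=\frac{\int V_k}{\int V}\ge(e_d-e_1)^{2-d}.\tag{6}$$

Thus $\ell(q_E)=\sum c_k(E)\int(E_k)_\theta^2\,d\theta$. This functional is positive, coercive and weakly lower semicontinuous. It has a minimizer $E$, which we may take nonnegative.

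Suppose that $\int(F_\theta^2+\varepsilon_kq_EF^2)d\theta<0$ for some $k$ and some admissible $F$. Let $\tilde E$ be $E$ with $E_k$ replaced by $F$. Applying (6) with the tuple $\tilde E$ to $q_{\tilde E}-q_E$ gives

$$\ell(q_{\tilde E})-\ell(q_E)=c_k(\tilde E)\int(F_\theta^2+\varepsilon_kq_EF^2)\,d\theta<0,$$

which is impossible. So each $E_k$ is a first eigenfunction, with eigenvalue zero, of a regular Sturm–Liouville problem. This proves 1).

Near an endpoint $e_i$, taken as $\theta=0$, both $E_k$ and $s$ are even analytic functions of $\theta$, and $s_{\theta\theta}\ne0$. So $E_k$ is analytic in $s$ on the closed interval. The product in 2) is therefore continuous, and smooth off a set of codimension two. By (3) and (4) it is harmonic off that set, which is removable. □

**DEFINITIONS.** 1) The *$A$-exponent* of an open cone $\Omega\subset\mathbb R^n$ is the number $\gamma\in[0,\infty]$ such that $\gamma(\gamma+n-2)$ is the first Dirichlet eigenvalue of $A^{-1/2}\Omega\cap S^{n-1}$. If a positive $L_A$-harmonic function in $\Omega$ is homogeneous of positive degree and vanishes continuously on $\partial\Omega$, its degree is the $A$-exponent.

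2) For $t>0$ put $Q_t(x)=t^{-1}|x|_B^2-|x|_A^2$. We denote by $\gamma_+(t)$ the $A$-exponent of $\{Q_t>0\}$ and by $\gamma_-(t)$ the $B$-exponent of $\{Q_t<0\}$.

**THEOREM 1.** [*Quadric cones*] *Let $A,B$ be non-proportional. Then there is a $t>0$ such that:*

*1) $\gamma_+(t)=\gamma_-(t)$, and this common value $\gamma(A,B)\in(0,\infty)$ is the minimum of the function $\max\{\gamma_+,\gamma_-\}$;*

*2) problem* (T) *has a solution $v$ in $\mathbb R^n$ which is homogeneous of degree $\gamma(A,B)$ and has the sign of $Q_t$;*

*3) if $\gamma(A,B)$ is not an integer, then $v=L_Bu-L_Au$ for a homogeneous solution $u$ of* (B).

*In particular, $\alpha(A,B)\le\gamma(A,B)$.*

**Proof.** Take $A=\mathrm{Id}$ and $B=\operatorname{diag}(\lambda_i)$.

*Step 1: choice of $t$.* The function $\gamma_+$ is nondecreasing and $\gamma_-$ is nonincreasing. On $(1/\lambda_n,1/\lambda_1)$ the form $Q_t$ is indefinite and both functions are finite.

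They are also continuous there. They are upper semicontinuous because a compactly supported test function remains admissible for nearby $t$. For lower semicontinuity of $\gamma_+$, let $t_j\to t$ and take a weak $H^1$ limit of normalized first eigenfunctions, extended by zero. The limit vanishes on $\{Q_t<0\}$. The set $\{Q_t=0\}$ is a smooth hypersurface separating the two cones, except on the kernel of $Q_t$. This kernel has codimension at least two, hence zero capacity. So the limit lies in $H^1_0(\{Q_t>0\}\cap S^{n-1})$, as required. The same argument applies to $\gamma_-$.

As $t\uparrow1/\lambda_1$, the spherical measure of $\{Q_t>0\}$ tends to zero, so $\gamma_+\to\infty$. Similarly $\gamma_-\to\infty$ as $t\downarrow1/\lambda_n$. This proves 1).

*Step 2: distinct eigenvalues.* Suppose that the $\lambda_i$ are distinct. If $v$ solves (T) for $(A,tB)$, then $v^+-tv^-$ solves it for $(A,B)$. So we may assume $t=1$. Write $Q=Q_1$ and $\gamma=\gamma(A,B)$.

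If some $\lambda_i$ equals $1$, then $Q$ does not depend on $x_i$, and we look for $v$ independent of $x_i$. We therefore work in $\mathbb R^d$, with $d=n$ or $d=n-1$, and with all $\lambda_i\ne1$. Put

$$e_i=\frac{\lambda_i}{1-\lambda_i},\qquad y=B^{-1/2}x,$$

and renumber so that the $e_i$ increase. No $e_i$ lies in $[-1,0]$ and both signs occur, so $[-1,0]\subset(e_p,e_{p+1})$ for some $p$. Since $y_i^2=x_i^2(e_i+1)/e_i$, partial fractions give

$$Q(x)=\Phi(x,0)=\Phi(y,-1),\qquad s\,\Phi(y,s)=(s+1)\,\Phi(x,s)-Q(x).\tag{7}$$

By (2), $\{Q>0\}=\{s_p(x)<0\}$ and $\{Q<0\}=\{s_p(y)>-1\}$. On $\Gamma=\{Q=0\}\setminus\{0\}$, formulas (2) and (7) give Ivory's correspondence:

$$r(y)=r(x),\qquad s_k(y)=s_k(x)\quad(k\ne p).\tag{8}$$

Apply Lemma 3 with $\mathcal I_p=[e_p,0]$, obtaining $q_+,E_k^+$, and with $\mathcal I_p=[-1,e_{p+1}]$, obtaining $q_-,E_k^-$. Let $h_+(x)$ be the first product evaluated at $x$, and $h_-(x)$ the second product evaluated at $y$. Then $h_+$ is positive and $L_A$-harmonic in $\{Q>0\}$, and $h_-$ is positive and $L_B$-harmonic in $\{Q<0\}$. Both vanish on $\Gamma$. By 1) both have degree $\gamma$, so $\ell(q_+)=\ell(q_-)$.

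For $k\ne p$, equation (5) and the Neumann conditions give

$$\int_{\mathcal I_k}(q_+-q_-)E_k^+E_k^-\,d\theta=0 .$$

So $q_+-q_-$ has $d-2$ distinct zeros and degree at most $d-3$. Hence $q_+=q_-$, and we may take $E_k^+=E_k^-=:E_k$ for $k\ne p$. We normalize the remaining factors by

$$\frac{dE_p^+}{ds}(0)=-1,\qquad \frac{dE_p^-}{ds}(-1)=1 .$$

Since $|\nabla_z\Phi|^2=4\,\partial_s\Phi$, differentiation of $\Phi(z,s_p(z))=0$ gives $\langle\nabla s_p,\nabla_z\Phi\rangle=-4$ at $s=s_p$. We use this at $z=x$ and at $z=y$, together with (7) and (8). On a dense subset of $\Gamma$ we obtain

$$\langle A\nabla h_+,\nabla Q\rangle=4r^\gamma\prod_{k\ne p}E_k(s_k)=-\langle B\nabla h_-,\nabla Q\rangle .$$

The hypersurface $\Gamma$ is smooth, so $h_\pm$ are smooth up to it, and the conormal derivatives match on all of $\Gamma$. Extend $h_\pm$ by zero and put $v=h_+-h_-$. Then $L_Av^+=L_Bv^-$ off the origin. Since $|\nabla v|\le C|x|^{\gamma-1}$, (T) holds in the whole space. Note that $v(-x)=v(x)$.

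*Step 3: multiple eigenvalues.* Approximate $B$ by diagonal matrices $B_j$ with distinct entries. Let $t_j,\gamma_j,v_j$ be given by Step 2, with $\max_{|x|\le1}|v_j|=1$. The $\gamma_j$ are bounded, by the minimum property in 1). By the De Giorgi–Nash and Caccioppoli estimates, a subsequence converges to $t,\gamma,v$. Here $v$ is a nonzero, even, continuous solution of (T), homogeneous of degree $\gamma$, with $v(0)=0$.

Thus $\gamma>0$, and $v$ takes both signs by the strong maximum principle. Also $v$ is nonnegative and $L_A$-harmonic in $\{Q_t>0\}$, and nonpositive and $L_B$-harmonic in $\{Q_t<0\}$. Since $Q_t\not\equiv0$, it follows that $Q_t$ is indefinite. Each of the two cones is connected or consists of two opposite components. So $v$ has the sign of $Q_t$, and $\gamma=\gamma_+(t)=\gamma_-(t)$. This proves 2).

*Step 4: construction of $u$.* If $\gamma$ is not an integer, then $(2+\gamma)(n+\gamma)$ is not an eigenvalue of $-\Delta_S$. So there is a $C^2$ function $u$, homogeneous of degree $2+\gamma$, with $L_Au=v^-$. By (T), $L_Bu-v^+$ is an entire harmonic function. It is homogeneous of non-integer degree, so it vanishes. This proves 3).

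If $\gamma<1$, this $u$ is not $C^{2,\beta}$ for any $\beta>\gamma$. If $\gamma\ge1$, the last assertion is trivial. □

## 3.

In terms of the eigenvalues,

$$I(A,tB)=\int_0^1\prod_{i=1}^n\left(\frac{1+t\lambda_i}{s+t\lambda_i}\right)^{1/2}ds .\tag{9}$$

As $t$ increases, this decreases continuously from $\infty$ to $1$, while $I(tB,A)$ increases from $1$ to $\infty$. So $J=J(A,B)$ is their common value at a unique $t_0$. For every $t$, it lies between $I(A,tB)$ and $I(tB,A)$.

**THEOREM 2.** *For each $n\ge3$ there are constants $c_n,C_n>0$ such that, for all positive definite symmetric $n\times n$ matrices $A,B$,*

$$\frac{c_n}{J(A,B)}\le\alpha(A,B)\le\frac{C_n}{J(A,B)} .$$

**Proof.** In this proof $c,C$ depend only on $n$. Replacing $B$ by $t_0B$, we have $I(A,B)=I(B,A)=J$. This normalization and the ellipsoid

$$\mathcal E=\{|x|_A^2+|x|_B^2\le1\}$$

are symmetric in $A$ and $B$. So each estimate that we prove for $A$ also holds for $B$.

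Take $A=\mathrm{Id}$ and $B=\operatorname{diag}(\lambda_i)$. The squared semi-axes of $\mathcal E$ are $a_i=\lambda_i/(1+\lambda_i)$. Dirichlet's formula for the potential of an ellipsoid (see [6]) is

$$U(x):=\frac1{|\mathcal E|}\int_{\mathcal E}\frac{dy}{|x-y|^{n-2}}=\frac{n(n-2)}4\int_0^\infty\Big(1-\sum_i\frac{x_i^2}{a_i+s}\Big)^+\frac{ds}{\prod_i\sqrt{a_i+s}} .$$

For $s\le1$, the number $(s+\lambda_i)/(1+\lambda_i)$ lies between $\frac12(a_i+s)$ and $a_i+s$. The integral over $s\ge1$ is at most $2$, and $J\ge1$. Hence

$$\max U=U(0)\asymp J,\qquad U\ge\tfrac34U(0)\ \text{ on }\tfrac12\mathcal E .\tag{10}$$

*The lower bound.* Let $u$ solve (B), let $v$ be as in Lemma 1, and let $v(x_0)=0$. Put

$$N_+(r)=\max_{|x-x_0|_A\le r}v^+,\qquad N_-(r)=\max_{|x-x_0|_B\le r}v^- .$$

Fix a small $r$. One of the sets $\{v\le0\}$, $\{v\ge0\}$ fills at least half of $x_0+r\mathcal E$. Suppose it is the first. Then the subharmonic function $w(x)=v^+(x_0+rx)$ vanishes on a compact set $Z\subset\mathcal E$ with $|Z|\ge|\mathcal E|/2$.

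The potential $U_Z(x)=|Z|^{-1}\int_Z|x-y|^{2-n}dy$ is continuous, harmonic off $Z$, and at most $2U(0)$. Since $Z$ lies in the unit ball, $U_Z\le4^{2-n}$ for $|x|=5$ and $U_Z\ge2^{2-n}$ for $|x|\le1$. The maximum principle in $\{|x|<5\}\setminus Z$ gives

$$w\le N_+(5r)\Big(1-\frac{U_Z-4^{2-n}}{2U(0)}\Big)\qquad\text{for }|x|\le5 .$$

By (10), $N_+(r)\le(1-c/J)N_+(5r)$, with $0<c<1$. In the other case the same inequality holds for $N_-$. In both cases

$$N_+(r)N_-(r)\le(1-c/J)\,N_+(5r)N_-(5r).$$

Iteration gives $M_+M_-\le N_+N_-=O(r^{2\beta})$ with $\beta=c/(2J\log5)$, locally uniformly in $x_0$. By Lemma 2, $\alpha(A,B)\ge\beta$.

*The upper bound.* Since $\alpha(A,B)\le1$, we may assume that $J$ exceeds a large dimensional constant. Then $A,B$ are not proportional, because $I(A,A)\le2^{n/2}$.

Put $h=\min\{1,4U/(3U(0))\}$. Integration by parts gives $\int|\nabla U|^2\le CU(0)$. By (10) and Sobolev's inequality,

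$$\int_{\mathbb R^n}|\nabla h|^2\le\frac CJ,\qquad\int_{|x|<1/3}h^2\le\frac CJ .$$

If $|x|\le1/3$ and $Q_1(x)\le0$, then $x\in\frac12\mathcal E$, so $h(x)=1$. Thus, on each sphere of radius less than $1/3$, the function $1-h$ is admissible for the first Dirichlet eigenvalue $\Lambda$ of $\{Q_1>0\}\cap S^{n-1}$. Therefore

$$\Lambda\int_{|x|<1/3}(1-h)^2\le\frac CJ .$$

For large $J$ the integral on the left is at least $c$. So $\gamma_+(1)\le\Lambda\le C/J$, and by symmetry $\gamma_-(1)\le C/J$. Theorem 1 gives $\alpha(A,B)\le\gamma(A,B)\le C/J$. □

**COROLLARY 1.** *Put $\kappa=\lambda_{n-1}/\lambda_2$.*

*1) If $3\le n\le5$, then $\alpha(A,B)\asymp1/(1+\log\kappa)$.*

*2) If $n\ge6$, then*

$$c_n\,\kappa^{-\vartheta}\le\alpha(A,B)\le\frac{C_n}{1+\log\kappa},\qquad\vartheta=\frac{\lfloor(n-4)^2/4\rfloor}{2(n-4)} .$$

*For every $\kappa\ge1$, each bound in 2) is attained by some pair, up to a dimensional constant.*

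**Proof.** Put $b_i=\min\{1,t\lambda_i\}$ and $b_i'=\max\{1,t\lambda_i\}$. The integrand in (9) is comparable to $\prod(b_i+s)^{-1/2}$. Splitting the integral at $b_2$ and $b_3$, and then exchanging the two matrices, we find

$$I(A,tB)\asymp\frac{1+\log(b_3/b_2)}{\sqrt{b_3\cdots b_n}},\qquad I(tB,A)\asymp\Big(1+\log\frac{b'_{n-1}}{b'_{n-2}}\Big)\sqrt{b_1'\cdots b'_{n-2}} .\tag{11}$$

First take $t=(\lambda_2\lambda_{n-1})^{-1/2}$. Keeping only two factors in (9), we see that both integrals are at least $\log(1+\sqrt\kappa)$. So $J\ge c(1+\log\kappa)$. For $n=3,4$, the same $t$ and (11) give the reverse inequality.

Let $n\ge5$ and $N=n-4$. Let $j$ be the number of indices $i\in\{3,\dots,n-2\}$ with $t_0\lambda_i<1$. If $j=0$ or $j=N$, one of the formulas (11) at $t_0$ gives $J\le C(1+\log\kappa)$. Otherwise they give

$$J\le C\min\big\{(t_0\lambda_2)^{-j/2},\ (t_0\lambda_{n-1})^{(N-j)/2}\big\}\le C\kappa^{j(N-j)/(2N)}\le C\kappa^\vartheta .$$

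The estimates now follow from Theorem 2.

For sharpness, take $j+2$ eigenvalues equal to $1$ and the others equal to $\kappa$. If $j=\lfloor N/2\rfloor$, then (11) with $t=\kappa^{-(N-j)/N}$ gives $J\asymp\kappa^\vartheta$. If $j=0$, then (11) with $t=1/\kappa$ gives $J\le C(1+\log\kappa)$. □

**COROLLARY 2.** *Fix $n\ge3$. The exponents $\alpha(A,B)$ of a family of pairs are bounded away from zero if and only if the ratios $\lambda_{n-1}/\lambda_2$ are bounded. Every pair for which this ratio exceeds a dimensional constant admits a solution of* (B) *which is not locally $C^{2,1}$.*

This is immediate from Corollary 1.

## 4.

Now let $n=2m$ with $m\ge2$. Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$ and $\tau=\log(|x'|/|x''|)$. On $S^{n-1}$ we use the coordinates $\tau$ and

$$\omega=(x'/|x'|,\ x''/|x''|)\in S^{m-1}\times S^{m-1}.$$

The surface measure is a multiple of $d\sigma\,d\omega$, where $d\sigma=\cosh^{-m}\tau\,d\tau$ and $d\omega$ is the invariant probability measure. Moreover

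$$|\nabla_Sw|^2\ge4\cosh^2\tau\;w_\tau^2+|\nabla_\omega w|^2,\tag{12}$$

with equality for functions of $\tau$ alone.

Let $\Lambda(T)$ be the first Dirichlet eigenvalue of $\{\tau>T\}\subset S^{n-1}$. It increases with $T$, and its eigenfunction depends only on $\tau$. Since $\{x'=0\}$ has zero capacity, $\Lambda(T)\to0$ as $T\to-\infty$. We put $\Lambda(-\infty)=0$.

**LEMMA 4.** *There is $T_1<0$, depending only on $m$, such that $\Lambda(T_1)\le1/20$ and $\sqrt\Lambda$ is convex on $(-\infty,T_1]$.*

**Proof.** The eigenfunction, normalized by $w(+\infty)=1$, satisfies $w=1-\Lambda\mathcal Vw$, where

$$\mathcal Vw(\tau)=\frac14\int_\tau^\infty\cosh^{m-2}s\,\Big(\int_s^\infty w\,d\sigma\Big)ds .$$

The function $\chi=\mathcal V1$ is positive, decreasing and $\sigma$-integrable. So its $\sigma$-means over the intervals $(s,\infty)$ are bounded by some $C$. By induction,

$$\mathcal V^k1\le C^{k-1}\chi,\qquad|(\mathcal V^k1)'|\le C^{k-1}|\chi'|\qquad(k\ge1).$$

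For small $\Lambda$ the eigenfunction is therefore $W(\tau,\Lambda)=\sum_{k\ge0}(-\Lambda)^k\mathcal V^k1$. Uniformly in $\tau$,

$$W_\Lambda=-\chi\,(1+O(\Lambda)),\qquad W_{\Lambda\Lambda}=O(\chi),$$

$$W_\tau=-\Lambda\chi'\,(1+O(\Lambda)),\qquad W_{\tau\Lambda}=-\chi'\,(1+O(\Lambda)).$$

At a zero of $W$, the differential equation gives $W_{\tau\tau}/W_\tau=(m-2)\tanh\tau\ge2-m$.

We now differentiate $W(T,\Lambda(T))=0$ twice. As $T\to-\infty$ we get $\Lambda'/\Lambda=(1+o(1))|\chi'|/\chi$ and

$$\frac{\Lambda''}{\Lambda'}=\frac{W_{\tau\tau}}{W_\tau}+2\Lambda'\frac{W_{\tau\Lambda}}{W_\tau}-\Lambda'\frac{W_{\Lambda\Lambda}}{W_\Lambda}\ge(2+o(1))\frac{\Lambda'}\Lambda-(m-2).$$

If $m\ge3$, then $|\chi'|/\chi\to m-2$. So for every $m\ge2$ we have $2\Lambda\Lambda''\ge\Lambda'^2$ near $-\infty$, which is the required convexity. □

**THEOREM 3.** *For each $m\ge2$ there is a number $\kappa_0(m)$ with the following property. Let $A,B$ be a pair in $\mathbb R^n$, $n=2m$, such that:*

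*1) $A^{-1}B$ has two eigenvalues, each of multiplicity $m$;*

*2) their ratio $\kappa$ is at least $\kappa_0(m)$.*

*Then $\gamma=\gamma(A,B)$ is the positive root of $\gamma(\gamma+n-2)=\Lambda(-\frac14\log\kappa)$, and $\gamma<1$. Every solution of* (B) *belongs to $C^{2,\gamma}_{loc}$, and $\alpha(A,B)=\gamma$.*

**Proof.** Take $A=\mathrm{Id}$ and $B=\operatorname{diag}(\kappa^{-1/2}\mathrm{Id}_m,\kappa^{1/2}\mathrm{Id}_m)$. Put

$$T_0=-\tfrac14\log\kappa,\qquad\Lambda_0=\Lambda(T_0),\qquad Rx=(\kappa^{-1/4}x'',\ \kappa^{1/4}x').$$

Then $R^2=\mathrm{Id}$, $RR^{\top}=B$ and $\tau(Rx)=2T_0-\tau(x)$. Also $\{Q_1>0\}=\{\tau>T_0\}$. Hence $\gamma_+(1)=\gamma_-(1)$, which identifies $\gamma$. For large $\kappa$ we have $T_0<T_1$ and $\gamma<1$. By Theorem 1, it remains to verify the hypothesis of Lemma 2 with $\beta=\gamma$.

*Step 1: a weight common to the two phases.* For $-\infty\le T\le T_1$ put

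$$\xi(T)=\Lambda(T)-\Lambda_0,\qquad F(T)=\gamma+\frac{\xi-3\xi^2}{2\gamma+n-2},\qquad\delta=\gamma-F(-\infty)>0 .$$

Since $\Lambda,\Lambda_0\le1/20$, $F$ is an increasing convex function of $\sqrt\Lambda$. By Lemma 4 it is increasing and convex in $T$, and $F(T_0)=\gamma$. As $\kappa\to\infty$, $\delta$ tends to zero while $F(T_1)-\gamma$ has a positive limit. We choose $\kappa_0$ so that also $F(T_1)-\gamma\ge\delta$.

Define $G=\min\{F-\gamma,\delta\}$ on $[T_0,T_1]$, $G=\delta$ on $[T_1,\infty]$, and $G(T)=-G(2T_0-T)$ for $T<T_0$. The measure $dG$ is nonnegative, has mass $2\delta$, is symmetric about $T_0$, and vanishes on $[T_1,\infty)$. Moreover

$$F\ge\gamma+G\qquad\text{on }[-\infty,T_1].\tag{13}$$

This is clear for $T\ge T_0$. Let $T<T_0$ and $T'=2T_0-T$. If $G(T')=\delta$, then (13) follows from $F(T)\ge\gamma-\delta$. Otherwise $T'<T_1$, and (13) is the convexity inequality $F(T)+F(T')\ge2\gamma$.

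*Step 2: an inequality on the sphere.* Let $w\in H^1(S^{n-1})$ be continuous, and let $\zeta(w)$ be the $dG\,d\omega$-measure of $\{w=0\}$. We claim that there is a number $\bar F$ with

$$\bar F\ge\gamma-\delta+\zeta(w),\qquad\int|\nabla_Sw|^2\ge\bar F(\bar F+n-2)\int w^2 .\tag{14}$$

Let $T(\omega)$ be the largest $\tau\le T_1$ with $w(\tau,\omega)=0$, or $-\infty$ if there is none. Put $\bar F=\int F(T(\omega))\,d\omega$. The zero set of $w(\cdot,\omega)$ has $dG$-measure at most $G(T(\omega))+\delta$. So the first inequality follows from (13).

For the second, put $\rho(\omega)=(\int w^2d\sigma)^{1/2}$. We may assume $\int\rho^2d\omega=1$. The two sides of a zero $T\le0$ have first eigenvalues $\Lambda(T)$ and $\Lambda(-T)\ge\Lambda(T)$. Therefore (12) gives

$$\int|\nabla_Sw|^2d\sigma\,d\omega\ge\Lambda_0+\int\big(|\nabla\rho|^2+\xi\rho^2\big)d\omega,$$

where $\xi=\xi(T(\omega))$. Write $\rho=\bar\rho+\rho_1$, where $\bar\rho$ is the mean, and let $\|\cdot\|$ be the norm of $L^2(d\omega)$. The first nonzero eigenvalue of $S^{m-1}\times S^{m-1}$ is $m-1\ge1$. Using $\bar\rho^2+\|\rho_1\|^2=1$ and $|\xi|\le1/20$, we obtain

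$$\int\big(|\nabla\rho|^2+\xi\rho^2\big)\ge\int\xi+\tfrac12\|\rho_1\|^2-2\|\xi\|\,\|\rho_1\|\ge\int(\xi-2\xi^2).$$

On the other hand, put $Y=\int(\xi-3\xi^2)$. Then $|Y|\le2\|\xi\|$, and so

$$\bar F(\bar F+n-2)=\Lambda_0+Y+\frac{Y^2}{(2\gamma+n-2)^2}\le\Lambda_0+\int(\xi-2\xi^2).$$

This proves (14).

*Step 3: decay.* Let $u$ solve (B), let $v$ be as in Lemma 1, and let $v(x_0)=0$. The functions

$$w_1(x)=v^+(x_0+x),\qquad w_2(x)=v^-(x_0+Rx)$$

are harmonic where positive, vanish at $0$, and satisfy $w_1(x)\,w_2(Rx)=0$. Their spherical means are $M_+$ and $M_-$. Following [1], put

$$\Psi_i(r)=\int_{|x|<r}|\nabla w_i|^2\,|x|^{2-n}dx .$$

Since $\Delta w_i^2=2|\nabla w_i|^2$, Green's formula shows that the mean of $w_i^2$ over $|x|=r$ lies between $c\,\Psi_i(r/2)$ and $C\,\Psi_i(r)$. It also gives, for almost every $r$,

$$\Psi_i(r)=r^{2-n}\int_{|x|=r}w_i\,\partial_rw_i+\frac{n-2}2\,r^{1-n}\int_{|x|=r}w_i^2 .$$

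Put $\zeta_i(r)=\zeta(w_i(r\,\cdot))$. By (14) and the inequality $(\partial_rw)^2+\bar F^2w^2/r^2\ge2\bar Fw\,\partial_rw/r$, we have

$$r\Psi_i'(r)\ge2\big(\gamma-\delta+\zeta_i(r)\big)\Psi_i(r)\qquad\text{for almost every }r.\tag{15}$$

The map $R$ reflects $\tau$ about $T_0$, exchanges the two components of $\omega$, and adds to $\log|x|$ a bounded function of $\tau$. It therefore preserves the measure $d\log|x|\,dG\,d\omega$.

Fix a small $r_0$. In this measure the annulus $\{r<|x|<r_0\}$ has mass $2\delta\log(r_0/r)$. It is covered by $\{w_1=0\}$ and $R\{w_2=0\}$, and it differs from its image under $R$ by a set of mass at most $C(m,\kappa)$. Hence

$$\int_r^{r_0}\big(\zeta_1(s)+\zeta_2(s)\big)\frac{ds}s\ge2\delta\log\frac{r_0}r-C(m,\kappa).$$

Integrating (15), we find $\Psi_1(r)\Psi_2(r)=O(r^{4\gamma})$. So $M_+(r)M_-(r)=O(r^{2\gamma})$, locally uniformly in $x_0$, and Lemma 2 applies. □

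**COROLLARY 3.** *Under the assumptions of Theorem 3:*

*1) if $n=4$, then $\alpha(A,B)$ is the least positive root $\gamma$ of $P_{\gamma/2}\big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\big)=0$, where $P_\nu$ is the Legendre function;*

*2) if $n=6$, then $\alpha(A,B)=\dfrac{\pi}{\arctan(\kappa^{1/4})}-2$.*

**Proof.** Put $\tan\phi=|x''|/|x'|$. The solutions of the eigenvalue equation which are regular at $\phi=0$ are $P_{\gamma/2}(\cos2\phi)$ for $n=4$, and $\sin((\gamma+2)\phi)/\sin2\phi$ for $n=6$. Their first zero must lie at $\tan\phi=\kappa^{1/4}$. □

**REMARK.** The proof of Theorem 2 shows that $\alpha(A,B)\asymp\min\{1,\gamma(A,B)\}$ for all non-proportional pairs. We have proved equality only for the pairs of Theorem 3. We also do not decide whether all solutions in $\mathbb R^3$ are $C^{2,1}$.
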